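\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumitem}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\Id}{\mathbf I}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\method}{\textup{\textsc{Recall}}}
\title{\textbf{The Polynomial-Time Price of Recurring Comparators\\ in Exp-Concave Online Learning}}
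\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A comparator that keeps returning to a few points should be cheap to track. For exp-concave losses in $\R^d$, a comparator with $k$ segments and $m$ distinct values admits regret $\widetilde O(md+k)$ in exponential time. Known polynomial-time learners pay $\widetilde O(\min\{dk,\sqrt{kT}\})$, and Assos, Brahmbhatt, and Hazan~\cite{ABH} left the optimal polynomial-time rate open. We give a deterministic, proper, polynomial-time learner with regret
\[
\widetilde O\Bigl(\min\Bigl\{dk,\ \sqrt{mT}+\min\bigl\{k^{3/5}T^{2/5},\,k^{2/3}(mT)^{1/3}\bigr\}\Bigr\}\Bigr).
\]
This is minimax optimal among all learners, up to logarithms, when $T\le md^2$ and $k\le\max\{m^{5/6}T^{1/6},(mT)^{1/4}\}$. For long polynomial horizons, we show that the polynomial-time rate is $\widetilde\Theta(dk)$ already for $m=2$, assuming that a hyperplane shared by a few random subspaces is hard to rule out. A variant of the assumption identifies the price of a return visit of length $\ell$ as $\widetilde\Theta(\min\{d,\ell^{2/5}\})$ when there are at least $\sqrt d$ visits. The assumption is new, and we support it with low-degree and statistical-query lower bounds. For learners with small memory, the $\Omega(dk)$ bound is unconditional.
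\end{abstract}

\section{Introduction}\label{sec:intro}
Changing environments often repeat themselves: demand is seasonal, and a shared device alternates between the same users. In online convex optimization (OCO), a learner picks $w_t$ from a convex set $\cW\subset\R^d$ and then sees a convex loss $f_t$. Its regret against a comparator sequence is
\[
\Reg_T(u_{1:T})=\sum_{t=1}^T[f_t(w_t)-f_t(u_t)].
\]
Repetition is modeled by \emph{$(k,m)$-comparators}, which consist of at most $k$ constant segments and take at most $m\le k$ values~\cite{BW}. For exp-concave losses, exponential weights over a net of such sequences has regret $\widetilde O(md+k)$. It pays for the dimension once per value, and each return costs only a logarithm.

That learner takes exponential time. The efficient alternatives learn every segment from scratch and have regret $\widetilde O(\min\{dk,\sqrt{kT}\})$~\cite{HS,DGS}, which does not depend on $m$. Assos, Brahmbhatt, and Hazan~\cite{ABH} proved a conditional separation between the two kinds of learner, even for $m=2$, rank-one quadratic losses, and $T=\operatorname{poly}(d)$. Their lower bound does not reach $dk$, and they leave the following question open.

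\begin{quote}
\textbf{Question.} \emph{What regret can a polynomial-time learner guarantee against recurring comparators under exp-concave losses?}
\end{quote}

\paragraph{The answer.}
The price of a return depends on its length $\ell$. Learning a segment from scratch costs $\min\{d,\ell^{1/2}\}$. We reduce this to $\min\{d,\ell^{2/5}\}$ in polynomial time, once there are enough visits. Under a hardness hypothesis, neither branch of this minimum can be improved, and the worst-case rate over polynomial horizons is $\widetilde\Theta(dk)$. Table~\ref{tab:comparison} indicates which statements are conditional.

\begin{table}[t]
\centering\small
\caption{Regret against $(k,m)$-comparators, up to logarithms. The lower bounds use $m=2$ and a sufficiently long polynomial horizon.}
\label{tab:comparison}
\begin{tabular}{@{}llll@{}}
\toprule
Work & Learners & Bound & Status\\
\midrule
Weights on a net~\cite{BW} & unrestricted & $\le md+k$ & unconditional\\
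Interval methods~\cite{HS,DGS} & poly.\ time & $\le\min\{dk,\sqrt{kT}\}$ & unconditional\\
Assos et al.~\cite{ABH} & poly.\ time & separation from $d+k$ & conditional\\
\midrule
Theorem~\ref{thm:tracking} & poly.\ time & $\le\sqrt{mT}+k^{3/5}T^{2/5}$ & unconditional\\
 & & $\le\sqrt{mT}+k^{2/3}(mT)^{1/3}$ & unconditional\\
Theorem~\ref{thm:hard}(a) & poly.\ time & $\ge dk$ & Hypothesis~\ref{hyp}\\
Theorem~\ref{thm:memory} & small memory & $\ge dk$ & unconditional\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{An efficient upper bound.}
Our starting point is the work of Li et al.~\cite{Li} on path-length regret. They run Gaussian histories at many scales, with the scale limiting how much second-order learning takes place, and they control each history through the square root of a shifted energy. We use these two devices to split each gradient. Curvature pays for one part, at a cost set by the scale and not by $d$. The other part has small variance in every direction. Our learner forces these second parts to be nearly orthogonal across intervals, so that no single point can profit from many intervals at once.

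\paragraph{A matching lower bound.}
The hard losses hide the recurring point in a direction along which the features of its visits barely vary. Any small collection of visits is then close to random data. A learner that profits from recurrence would detect a hyperplane shared by a few of many random subspaces.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} fixes the model. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds, and Section~\ref{sec:discussion} lists what remains open. The appendices contain the proofs.

\section{Related work}\label{sec:related}

\paragraph{Tracking with long-term memory.}
Bousquet and Warmuth~\cite{BW} track a small set of experts efficiently when the experts can be enumerated. Herbster, Pasteris, and Tse~\cite{HPT} treat recurring kernel classifiers by matrix methods, with square-root regret. The closest work is~\cite{ABH}, which poses our question. Our polynomial-time lower bound reaches their upper bound, but we do not derive it from their hardness assumption.

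\paragraph{Curvature and path length.}
Li et al.~\cite{Li} show that the optimal curved term for path length $P$ is $d^{1/3}T^{1/3}P^{2/3}$. At $P=k$ this equals $(dk)^{1/3}(\sqrt{kT})^{2/3}$, so their theorem alone gives no benefit from recurrence. We adapt their method, and we reuse their coordinate-square losses in our unconditional lower bounds.

\paragraph{Betting and pathwise inequalities.}
Our master is an instance of defensive forecasting~\cite{VTS}. It handles the domain through the conic lifting of~\cite{ABHa} and a gradient correction in the style of~\cite{Cut}. The use of martingale inequalities as regret potentials, including the matrix case, follows~\cite{FRS}. Comparing small batches through inner products appears in stochastic mixed regression~\cite{Kong}. Our splitting step makes this comparison useful for adversarial features.

\paragraph{Hardness of learning.}
Turning a learner into a refutation algorithm is a standard method~\cite{DLS,KL}. Hidden directions of very small variance appear in negatively spiked Wishart models~\cite{BKW}. We analyze our block version through sample-wise degree~\cite{BBHLS} and statistical queries~\cite{FGRVX}. The memory bound resembles the needle problem in streaming~\cite{LZ}.

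\section{Problem setup}\label{sec:setup}

\begin{assumption}[Geometry and curvature]\label{ass:model}
The set $\cW$ is a nonempty compact convex subset of the Euclidean unit ball of $\R^d$. Each $f_t$ is differentiable, $e^{-\eta f_t}$ is concave on $\cW$, and $\|\nabla f_t\|\le G$ on $\cW$. The constants $\eta,G>0$ are fixed and known.
\end{assumption}

\begin{assumption}[Projection oracle]\label{ass:oracle}
The learner can compute Euclidean projections onto the closed convex cone $\cK=\{\alpha(u,1):\alpha\ge0,\ u\in\cW\}$.
\end{assumption}

For the unit ball this projection has a closed form. Running time is measured in real arithmetic, with square roots, exponentials, symmetric eigendecompositions, and Gaussian sampling available. Polynomial time means $\operatorname{poly}(d,T)$ operations. Constants in $O(\cdot)$ depend only on $\eta$ and $G$, and $\widetilde O$ also hides powers of $\log(2dT)$. We write $\|y\|_M^2=y^\top My$.

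For $S\subseteq[T]$ and $u\in\cW$, the \emph{visit regret} is
\[
\Reg_S(u)=\sum_{t\in S}[f_t(w_t)-f_t(u)].
\]
When $S$ is a union of disjoint nonempty intervals, we call those intervals visits. The regret against a $(k,m)$-comparator is a sum of at most $m$ visit regrets. The learner is not told $k$, $m$, or $S$.

\section{Algorithm and upper bounds}\label{sec:upper}
The learner, \method{}, replaces each loss by a vector $a_t$ and makes these vectors pass polynomially many tests. We take $T$ to be a power of two, padding with zero losses if necessary.

\subsection{From losses to bets}
Given $p_t\in\R^{d+1}$, let $p_t^+$ be its projection onto $\cK$ and put $p_t^-=p_t-p_t^+$. Play a point $w_t\in\cW$ such that $p_t^+$ is a nonnegative multiple of $(w_t,1)$. With $g_t=\nabla f_t(w_t)$, set
\begin{equation}\label{eq:a}
a_t^0=\frac{(-g_t,\ip{g_t}{w_t})}{\sqrt2\,G},\qquad
a_t=a_t^0-\frac{\max\{\ip{a_t^0}{p_t^-},0\}}{\|p_t^-\|^2}\,p_t^-,
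\end{equation}
where $a_t=a_t^0$ if $p_t^-=0$. This ensures $\|a_t\|\le1$ and $\ip{a_t}{p_t}\le0$ (Lemma~\ref{lem:lift}).

A \emph{probe} is a sequence of vectors $\theta_t\in\R^{d+1}$ with $\|\theta_t\|\le1$, where $\theta_t$ is computed from $a_1,\dots,a_{t-1}$. For each probe and each stake $\beta\in\mathcal B=\{\frac12,\frac14,\dots,\frac1{4T}\}$, we keep a capital $Z_t^{\theta,\beta}$. The capitals determine $p_t$:
\begin{equation}\label{eq:capital}
Z_t^{\theta,\beta}=\prod_{s\le t}(1+\beta\ip{\theta_s}{a_s}),\qquad
p_t=\sum_{\theta,\beta}\beta Z_{t-1}^{\theta,\beta}\,\theta_t.
\end{equation}

\subsection{Gaussian histories and their probes}
A history has a birth time $i$ and a scale $\mu\in\{1,2,4,\dots,T\}$. It maintains
\[
H_t=\sum_{s=i}^ta_sa_s^\top,\qquad
\Sigma_t=(\Id+H_{t-1}/\mu)^{-1},\qquad c_t=\Sigma_ta_t,
\]
and the sums $C_t=\sum_{s=i}^tc_s$ and $E_t=\sum_{s=i}^t(a_s-c_s)$. Here $\Sigma_t$ is the posterior covariance of a standard Gaussian after measurements along $a_i,\dots,a_{t-1}$ with noise variance $\mu$. For $I=[i,t]$, we write $H_I,C_I,E_I$ for the values at time $t$ of the history born at $i$. There are three families of probes, each equal to zero before the relevant history is born.

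\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item \emph{Energy probes.} For each history, let $(Y_t,B_t,M_t)$ be either of the triples
\[
(C_t,\ \Sigma_t,\ \Id),\qquad \bigl(E_t,\ \Id-\Sigma_t,\ \mu(\Id+H_t)^{-1}\bigr).
\]
In both cases $Y_t=Y_{t-1}+B_ta_t$. Define
\[
Q_t=\sum_{s=i}^t\|B_sa_s\|_{M_{s-1}}^2,\quad
\Psi_t=\sqrt{1+Q_t+\|Y_t\|_{M_t}^2},\quad
\theta_t=\frac{B_tM_{t-1}Y_{t-1}}{\Psi_{t-1}}.
\]
\item \emph{Pair probes.} For each scale, each interval $I$, and each history of that scale born after $I$ ends, let $\theta_t=\Sigma_tC_I/\|C_I\|$. Here $\Sigma_t$ belongs to the later history, and $\theta_t=0$ if $C_I=0$.
\item \emph{Spectral probes.} Fix a dyadic length $\ell\le T$, a scale $\mu\le\ell$, and $\beta\in\mathcal B$. Cut $[T]$ into consecutive intervals $I_1,\dots,I_{T/\ell}$ of length $\ell$. For $t\in I_j$, take $c_t$ from the history born at the start of $I_j$. With $e_j$ the $j$th basis vector of $\R^{T/\ell}$, put
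\[
A_t=\begin{pmatrix}0&c_te_j^\top\\ e_jc_t^\top&0\end{pmatrix},\qquad
\Gamma_t=\sum_{s\le t}(\beta A_s-\beta^2A_s^2).
\]
The map $a_t\mapsto\tr(e^{\Gamma_{t-1}}A_t)/\tr e^{\Gamma_{t-1}}$ is linear and has norm at most one. Let $\theta_t$ be the vector that represents it.
\end{enumerate}

\begin{algorithm}[ht]
\caption{\method}
\begin{algorithmic}[1]
\State Give capital $1$ to every pair consisting of a probe in (P1)--(P3) and a stake
\For{$t=1,\dots,T$}
\State Compute the probes and form $p_t$ by \eqref{eq:capital}
\State Project $p_t$ onto $\cK$ and play the corresponding $w_t$
\State Query $\nabla f_t(w_t)$ and form $a_t$ by \eqref{eq:a}
\State Update all histories and capitals with $a_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret and computational guarantees}
There are $n_0=O(T^3\log^2(2T))$ capitals, and each is updated in polynomial time. Let
\[
\Lambda=\log\max\{n_0,\,d+1+T\}=O(\log(2dT)).
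\]

\begin{theorem}[Visit regret]\label{thm:visit}
Under Assumptions~\ref{ass:model} and~\ref{ass:oracle}, \method{} is deterministic and proper, runs in polynomial time, and uses one gradient per round. For every loss sequence, every union $S$ of $k$ visits, and every $u\in\cW$,
\[
\Reg_S(u)\le O\Bigl(\Lambda^2\min\bigl\{dk,\ \sqrt{|S|}+k^{3/5}|S|^{2/5}\bigr\}\Bigr).
\]
\end{theorem}

\subsection{Why returning is cheaper}
Consider $k$ visits of length $\ell$, and ignore logarithms. The square-root energy lets curvature absorb $E_I$ at cost $\ell/\mu$ per visit, in any dimension. Because the comparator is the same on all visits, the remaining regret is at most $\|\sum_IC_I\|$.

Each $C_I$ has squared norm at most about $\ell$, but its increments have total variance at most $2\mu$ in any fixed direction. The pair probes therefore enforce $\ip{C_I}{C_J}\lesssim\sqrt{\ell\mu}$. The total is
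\[
k\ell/\mu+\sqrt{k\ell}+k(\ell\mu)^{1/4},
\]
and $\mu=\ell^{3/5}$ gives the exponent $2/5$.

\subsection{Extension to tracking}
Summing Theorem~\ref{thm:visit} over the values of a comparator gives the first two branches below. The spectral probes give the third.

\begin{theorem}[Tracking regret]\label{thm:tracking}
Under the same assumptions, for all $m\le k\le T$ and every $(k,m)$-comparator, \method{} satisfies
\[
\Reg_T(u_{1:T})\le O\Bigl(\Lambda^3\min\bigl\{dk,\ \sqrt{mT}+k^{3/5}T^{2/5},\ \sqrt{mT}+k^{2/3}(mT)^{1/3}\bigr\}\Bigr).
\]
\end{theorem}

\section{Lower bounds and optimality}\label{sec:lower}
All lower bounds apply to randomized learners. They use the unit ball and oblivious sequences of losses
\begin{equation}\label{eq:loss}
f_t(w)=\tfrac12(\ip{x_t}{w}-y_t)^2,\qquad \|x_t\|\le1,\quad y_t\in\{-1,1\},
\end{equation}
which satisfy Assumption~\ref{ass:model} with $G=2$ and $\eta=1/4$.

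\subsection{Unconditional lower bounds}
The first bound is the standard construction repeated $m$ times.

\begin{proposition}\label{prop:stat}
For $m\le k\le T$, every learner has expected regret at least $\frac1{12}\min\{md,\sqrt{mT}\}$ on some loss sequence against some $(k,m)$-comparator.
\end{proposition}

Hence Theorem~\ref{thm:tracking} is minimax optimal up to logarithms when $T\le md^2$ and $k\le\max\{m^{5/6}T^{1/6},(mT)^{1/4}\}$.

A learner has \emph{$s$ bits of memory} if its state between rounds takes at most $2^s$ values. It may use the round index, a free random string, and unlimited computation.

\begin{theorem}[Small memory]\label{thm:memory}
Let $d\ge25$, let $k,s\ge1$ be integers, and let $T\ge576\,sk^3d^2$. Every learner with $s$ bits of memory has expected regret at least $dk/12$ on some loss sequence against some $(2k+1,2)$-comparator.
\end{theorem}

In particular, $\operatorname{poly}(d,k,\log T)$ bits do not suffice to improve on $dk$ at all polynomial horizons.

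\subsection{A matching lower bound for polynomial time}
Given $d$ and $k$, set
\[
r=2\lceil\log d\rceil,\qquad b=\lfloor d/(2r)\rfloor,\qquad N=d^2k^2,\qquad \sigma_d=d^{1/4}/\sqrt r,
\]
and let $\sigma\in\{0,\sigma_d\}$. An input is a list of blocks $X_1,\dots,X_N\in\R^{b\times d}$. A \emph{witness} is a unit vector $v$ such that
\begin{equation}\label{eq:witness}
\|X_jv-\sigma e_1\|\le(1+\sigma)/4
\end{equation}
for at least $k$ indices $j$. For $\sigma=0$, this says that the rows of $k$ blocks lie close to one hyperplane. Let $\mathbb Q$ be the law under which all entries are independent standard Gaussians. A test \emph{succeeds} at $(d,k)$ if it raises an alarm with probability at least $2/3$ on every input that has a witness, and with probability at most $1/3$ under $\mathbb Q$.

\begin{hypothesis}[Shared hyperplane, $\mathrm{SH}(\sigma)$]\label{hyp}
For every constant $A\ge1$, every randomized polynomial-time test succeeds at only finitely many pairs $(d,k)$ with $d^{1/A}\le k\le d^A$.
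\end{hypothesis}

\begin{theorem}[Polynomial-time lower bound]\label{thm:hard}
There is a universal $c>0$ with the following property. Fix $A\ge1$ and a polynomial-time learner. Let $d$ be sufficiently large and $d^{1/A}\le k\le d^A$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under $\mathrm{SH}(0)$, for $T=d^5k^2$ there are a loss sequence and a $(2k+1,2)$-comparator with
\[
\E\Reg_T(u_{1:T})\ge c\,dk/\log d.
\]
\item Under $\mathrm{SH}(\sigma_d)$, for each integer $\ell\in[d^{1/A},d^A]$ there are a horizon $T\le d^2k^2\ell$, a loss sequence, a point $u$, and a union $S$ of $k$ visits of length $\ell$ with
\[
\E\Reg_S(u)\ge c\,k\min\{d,\ell^{2/5}\}/\log d.
\]
\end{enumerate}
\end{theorem}

\paragraph{Why the construction is hard.}
Define a planted law as follows. Draw $v$ uniformly from the sphere, and plant each block independently with probability $\alpha=12k/N$. A planted block has first row $\mathcal N(\sigma v,\Id)$ and remaining rows $\mathcal N(0,\Id-vv^\top)$, independent given $v$. The other blocks are standard Gaussian. Each planted block satisfies \eqref{eq:witness} with probability above $1/6$, so $v$ is a witness with probability $1-e^{-\Omega(k)}$.

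One can recover $v$ by guessing about $2r$ planted blocks, which takes time $N^{O(\log d)}$. The next result shows that two standard classes of tests cannot detect the planting with polynomial resources. Write $\mathbb P_{\rm pl}$ for the planted law, $P_v$ for the law of one block given $v$, and $P_0$ for the law of one Gaussian block.

\begin{proposition}[Evidence for the hypothesis]\label{prop:evidence}
For sufficiently large $d$ and either value of $\sigma$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $F$ is a sum of square-integrable functions of at most $r$ blocks each, then
\[
|\E_{\mathbb P_{\rm pl}}F-\E_{\mathbb Q}F|\le O(1/d)\sqrt{\operatorname{Var}_{\mathbb Q}F}.
\]
\item For every bounded function $\phi$ of one block, with probability at least $1-5(12/d)^r$ over $v$,
\[
|\E_{P_v}\phi-\E_{P_0}\phi|\le\sqrt{\operatorname{Var}_{P_0}(\phi)/N}.
\]
\end{enumerate}
\end{proposition}

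By (b), a statistical-query algorithm whose answers have the accuracy of $N$ samples needs $d^{\Omega(\log d)}$ queries.

\subsection{The polynomial-time frontier}

\begin{corollary}\label{cor:frontier}
Take the worst case over polynomial horizons, with $k$ and $\ell$ polynomially related to $d$. Under $\mathrm{SH}(0)$, the optimal polynomial-time regret against $(k,2)$-comparators is $\widetilde\Theta(dk)$. Under $\mathrm{SH}(\sigma_d)$, the optimal polynomial-time regret on $k\ge\sqrt d$ visits of length $\ell$ is
\[
\boxed{\ \widetilde\Theta\bigl(k\min\{d,\ell^{2/5}\}\bigr).\ }
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:visit}, \ref{thm:tracking}, and~\ref{thm:hard}. If $\ell\ge d^{5/2}$, use the branch $dk$. Otherwise $\ell\le k^5$, and therefore $\sqrt{k\ell}\le k\ell^{2/5}$.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}
A polynomial-time learner can exploit recurrence by separating the part of each gradient that curvature pays for from a part that can be decorrelated across visits. Under our hypothesis, this advantage disappears once visits reach length $d^{5/2}$.

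The optimality statements of Corollary~\ref{cor:frontier} are conditional on a new hypothesis. Proposition~\ref{prop:evidence} is evidence for it, and we have no reduction from planted clique or from lattice problems. The upper bounds, Proposition~\ref{prop:stat}, and Theorem~\ref{thm:memory} need no hypothesis. Our hard sequences spend most rounds outside the visits, so the polynomial-time rate as a joint function of $d$, $k$, and $T$ remains undetermined at intermediate horizons. We have not tried to optimize the running time.

\appendix
\section{Preliminaries}\label{app:prelim}

\subsection{The quadratic surrogate}
Let $\gamma_0=\min\{\eta/2,1/(8G)\}$. The standard exp-concavity inequality~\cite{HAK}, in the form of \cite[Lemma B.1]{Li} with diameter two, states that
\begin{equation}\label{eq:surrogate}
f_t(w_t)-f_t(u)\le\ip{g_t}{w_t-u}-\frac{\gamma_0}2\ip{g_t}{w_t-u}^2\qquad(u\in\cW).
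\end{equation}
We put $\gamma=\gamma_0G\le1/8$ and $\bar u=(u,1)/\sqrt2$, so that $\|\bar u\|\le1$.

\subsection{Gain against fair labels}
For the losses \eqref{eq:loss}, the \emph{gain} of $w$ in round $t$ is
\[
f_t(0)-f_t(w)=y_t\ip{x_t}w-\tfrac12\ip{x_t}w^2\le\tfrac12.
\]
Regret is the comparator's gain minus the learner's gain. Suppose that the labels on a fixed interval are independent fair signs, independent of the features and of the learner's initial state and randomness. Since $\cosh z\le e^{z^2/2}$, the learner's total gain $\mathcal G$ on that interval satisfies $\E e^{\mathcal G}\le1$. Consequently,
\begin{equation}\label{eq:fair}
\E\mathcal G\le0,\qquad \Prb(\mathcal G\ge z)\le e^{-z}.
\end{equation}
If $Y$ is a sum of $R$ fair signs, H\"older's inequality and $\E Y^4\le3R^2$ give
\begin{equation}\label{eq:khin}
\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge\sqrt{R/3}.
\end{equation}

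\section{Proofs for Section~\ref{sec:upper}}

\subsection{Useful lemmas}
We first transfer regret to the vectors $a_t$ and bound what any probe can earn.

\begin{lemma}[Lifting]\label{lem:lift}
We have $\|a_t\|\le1$ and $\ip{a_t}{p_t}\le0$. For all $u\in\cW$,
\[
f_t(w_t)-f_t(u)\le2G\bigl(\ip{a_t}{\bar u}-\gamma\ip{a_t}{\bar u}^2\bigr).
\]
\end{lemma}

\begin{proof}
The vector $a_t$ equals either $a_t^0$ or an orthogonal projection of it, and $\|a_t^0\|\le1$. The choice of $w_t$ gives $\ip{a_t^0}{p_t^+}=0$. By Moreau's decomposition, $p_t^-$ is orthogonal to $p_t^+$ and has nonpositive inner product with every point of $\cK$. Thus
\[
\ip{a_t}{p_t}=\min\{\ip{a_t^0}{p_t^-},0\}\le0,\qquad
\ip{a_t}{\bar u}\ge\ip{a_t^0}{\bar u}=\frac{\ip{g_t}{w_t-u}}{2G}.
\]
Inequality \eqref{eq:surrogate} is the last claim with $a_t^0$ in place of $a_t$, and $z\mapsto z-\gamma z^2$ increases on $[-1,1]$.
\end{proof}

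\begin{lemma}[Probe bound]\label{lem:probe}
Every capital is at most $e^\Lambda$. For every probe and every $t$,
\[
\sum_{s\le t}\ip{\theta_s}{a_s}\le3\sqrt{\Lambda V}+4\Lambda,\qquad V=\sum_{s\le t}\ip{\theta_s}{a_s}^2.
\]
\end{lemma}

\begin{proof}
The capitals are positive, their sum starts at $n_0$, and it changes by $\ip{p_t}{a_t}\le0$ in round $t$. This proves the first claim. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the sum in the second claim is at most $\Lambda/\beta+\beta V$ for each $\beta\in\mathcal B$. Let $\beta_*=\min\{1/2,\sqrt{\Lambda/V}\}$. As $V\le T$, there is a stake in $(\beta_*/2,\beta_*]$, and it gives the bound.
\end{proof}

The next lemma is the square-root energy argument. Dividing by $\Psi_{t-1}$ keeps the probe bounded however large $Y_{t-1}$ is.

\begin{lemma}[Square-root energy]\label{lem:energy}
For each triple in (P1), $\|Y_t\|_{M_t}^2\le50\Lambda(Q_t+\Lambda)$.
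\end{lemma}

\begin{proof}
In both cases $M_t\preceq M_{t-1}$ and $B_tM_{t-1}B_t\preceq\Id$. For the second triple, the latter holds because every eigenvalue $h$ of $H_{t-1}$ satisfies
\[
\frac{\mu h^2}{(\mu+h)^2(1+h)}\le\frac{\mu h}{(\mu+h)^2}\le1.
\]
Put $q_t=Q_t-Q_{t-1}\le1$. Cauchy--Schwarz gives $\|\theta_t\|\le1$ and $\ip{\theta_t}{a_t}^2\le q_t$. Expanding the square,
\[
\Psi_t^2\le\Psi_{t-1}^2+2\Psi_{t-1}\ip{\theta_t}{a_t}+2q_t.
\]
Since $\Psi_{t-1}^2\ge Q_t$, concavity of the square root yields
\[
\Psi_t\le\Psi_{t-1}+\ip{\theta_t}{a_t}+q_t/\sqrt{Q_t},
\]
where $0/0=0$. Sum from the birth time, before which $\Psi=1$, and apply Lemma~\ref{lem:probe}:
\[
\Psi_t\le1+3\sqrt{\Lambda Q_t}+4\Lambda+2\sqrt{Q_t}\le5\bigl(\sqrt{\Lambda Q_t}+\Lambda\bigr).
\]
Squaring proves the claim.
\end{proof}

Curvature can now pay for $E_I$.

\begin{lemma}[One interval]\label{lem:interval}
For every interval $I$, scale $\mu$, and $u\in\cW$, we have $\|C_I\|\le10\Lambda\sqrt{|I|}$ and
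\begin{equation}\label{eq:interval}
\frac{\Reg_I(u)}{2G}\le\ip{C_I}{\bar u}+\frac{25\Lambda^2|I|}{\gamma\mu}+1.
\end{equation}
Moreover, $\Reg_I(u)\le O(\Lambda^2d)$.
\end{lemma}

\begin{proof}
Let $D=\|E_I\|^2_{(\Id+H_I)^{-1}}$. Then
$\ip{E_I}{\bar u}\le D/(4\gamma)+\gamma(1+\bar u^\top H_I\bar u)$.
Summing Lemma~\ref{lem:lift} over $I$ cancels the quadratic term and gives
\begin{equation}\label{eq:split}
\Reg_I(u)/(2G)\le\ip{C_I}{\bar u}+D/(4\gamma)+1.
\end{equation}
Both triples have $Q_t\le|I|$ at the end of $I$. By Lemma~\ref{lem:energy}, $\|C_I\|^2$ and $\mu D$ are at most $100\Lambda^2|I|$. This proves the first two claims.

For the last claim take $\mu=1$. Both triples then satisfy $q_t\le z_t$, where $z_t=a_t^\top(\Id+H_{t-1})^{-1}a_t\le1$. Hence
\[
\sum_{t\in I}q_t\le2\sum_{t\in I}\log(1+z_t)=2\log\det(\Id+H_I)\le2(d+1)\Lambda.
\]
Lemma~\ref{lem:energy} bounds $\|C_I\|^2$ and $D$ by $O(\Lambda^2d)$. Substitute in \eqref{eq:split}.
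\end{proof}

It remains to control the vectors $C_I$ jointly.

\begin{lemma}[Decorrelation]\label{lem:decor}
Fix a scale $\mu$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Every history satisfies $\sum_tc_tc_t^\top\preceq2\mu\Id$.
\item If $I$ ends before $J$ begins, then $\ip{C_I}{C_J}\le90\Lambda^2\sqrt{\mu|I|}$.
\item For each dyadic $\ell\ge\mu$, the intervals of (P3) satisfy
\[
\bigl\|[C_{I_1},\dots,C_{I_{T/\ell}}]\bigr\|_{\op}\le9\Lambda\sqrt{\ell+2\mu T/\ell}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the Sherman--Morrison formula,
\[
c_tc_t^\top=(\mu+a_t^\top\Sigma_ta_t)(\Sigma_t-\Sigma_{t+1})\preceq2\mu(\Sigma_t-\Sigma_{t+1}).
\]
Telescoping proves (i).

By (i), the pair probe of $I$ and the history born at the start of $J$ has $V\le2\mu$. Lemma~\ref{lem:probe} gives
\[
\ip{C_I}{C_J}\le(3\sqrt{2\Lambda\mu}+4\Lambda)\|C_I\|\le9\Lambda\sqrt\mu\,\|C_I\|,
\]
and Lemma~\ref{lem:interval} completes (ii).

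For (iii), put $V=\ell+2\mu T/\ell\le3T$. The matrix $\sum_tA_t^2$ is block diagonal, so (i) and $\|c_t\|\le1$ give $\sum_tA_t^2\preceq V\Id$. Also $e^{\beta A_t-\beta^2A_t^2}\preceq\Id+\beta A_t$. The Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ now gives
\[
\tr e^{\Gamma_t}\le(1+\beta\ip{\theta_t}{a_t})\tr e^{\Gamma_{t-1}}.
\]
The product of these factors is a capital, so $\tr e^{\Gamma_T}\le(d+1+T)e^\Lambda\le e^{2\Lambda}$. Therefore $\lambda_{\max}(\sum_tA_t)\le2\Lambda/\beta+\beta V$. The left side is the operator norm in (iii). Choose a stake in $(\frac1{4\sqrt V},\frac1{2\sqrt V}]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:visit}}
The computational claims follow from the construction. The bound $O(\Lambda^2dk)$ follows by summing the last claim of Lemma~\ref{lem:interval}.

Let $n=|S|$, and use the same scale on all $k$ visits. Since $\sum_I\sqrt{|I|}\le\sqrt{kn}$, Lemmas~\ref{lem:interval} and~\ref{lem:decor}(ii) give
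\[
\Bigl\|\sum_IC_I\Bigr\|^2\le100\Lambda^2n+180\Lambda^2k^{3/2}\sqrt{\mu n}.
\]
Summing \eqref{eq:interval},
\[
\Reg_S(u)\le O\Bigl(\Lambda^2\bigl[\sqrt n+k^{3/4}(\mu n)^{1/4}+n/\mu+k\bigr]\Bigr).
\]
Take a scale within a factor two of $(n/k)^{3/5}\in[1,T]$. Each of the last three terms in brackets is then $O(k^{3/5}n^{2/5})$.\qed

\subsection{Proof of Theorem~\ref{thm:tracking}}
Suppose that the $p$th value of the comparator occupies $n_p$ rounds in $k_p$ segments. H\"older's inequality gives $\sum_p\sqrt{n_p}\le\sqrt{mT}$ and $\sum_pk_p^{3/5}n_p^{2/5}\le k^{3/5}T^{2/5}$. The first two branches thus follow from Theorem~\ref{thm:visit}.

For the third, split each segment into dyadic intervals, with at most two of each length. Fix a length $\ell$ and let $k_\ell$ count the pieces of that length, so that $k_\ell\le2k$ and $k_\ell\ell\le T$. Put $h=(mT/k)^{1/3}\ge1$.

If $\ell\le h$, these pieces contribute at most $2Gk_\ell\ell\le4Gkh$. Otherwise choose a scale $\mu\in(\ell/(2h),\ell/h]$. Let $U$ be the matrix whose $j$th column is $\bar u$ if $I_j$ is a piece with value $u$, and zero otherwise. It has rank at most $m$ and Frobenius norm at most $\sqrt{k_\ell}$, so its nuclear norm is at most $\sqrt{mk_\ell}$. By \eqref{eq:interval} and Lemma~\ref{lem:decor}(iii), the contribution of these pieces is at most $O(\Lambda^2)$ times
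\[
\sqrt{mk_\ell(\ell+2T/h)}+k_\ell h\le\sqrt{mT}+2\sqrt{mkT/h}+2kh.
\]
Finally, $\sqrt{mkT/h}=kh=k^{2/3}(mT)^{1/3}$. Sum over the $O(\Lambda)$ lengths.\qed

\section{Proofs for Section~\ref{sec:lower}}
Throughout, unused rounds are padded with $x_t=0$, which gives every point zero gain.

\subsection{Useful lemmas}
The first lemma turns a learner into a test. Let $\sigma\ge1$, $108\le b\le d$, $R=\lceil bd/\sigma^2\rceil$, $\ell\ge bR$, and $T=N\ell$. A \emph{trial} on $X_1,\dots,X_N$ proceeds as follows.
\begin{enumerate}[leftmargin=*]
\item If some $\|X_j\|_{\op}>3\sqrt d$, raise an alarm and stop.
\item For each $j$, draw a $b\times R$ array of fair signs, and let $Y_j\in\R^b$ be its vector of row sums. Choose an orthogonal matrix $O_j$, depending only on $Y_j$, with $Y_j=\|Y_j\|O_je_1$.
\item Form a block of $\ell$ rounds in which the $i$th row of $O_jX_j/(3\sqrt d)$ is used as the feature $R$ times, with the labels in row $i$ of the array.
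\item Run the learner on the $N$ blocks. Raise an alarm if its gain on some interval is at least $b/216$.
\end{enumerate}

\begin{lemma}[Learning implies detection]\label{lem:trial}
Under $\mathbb Q$, a trial raises an alarm with probability at most $Ne^{-d/2}+T^2e^{-b/216}$.

Conversely, suppose that a unit vector $v$ satisfies $\|X_jv-\sigma e_1\|\le\sigma/2$ for $\kappa\ge1$ indices $j$. Suppose also that one of the following guarantees holds on all loss sequences \eqref{eq:loss} of length $T$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\E\Reg_T\le\kappa b/108$ against every $(2\kappa+1,2)$-comparator;
\item $\E\Reg_S(u)\le\kappa b/108$ for every $u$ and every union $S$ of $\kappa$ visits of length $\ell$.
\end{enumerate}
Then a trial raises an alarm with probability at least $1/T$.
\end{lemma}

\begin{proof}
Under $\mathbb Q$, the matrices $O_jX_j$ are independent standard Gaussian matrices given the labels. They are therefore independent of the labels, and step 1 depends only on them. Apply \eqref{eq:fair} to each interval. The Gaussian tail bound $\Prb(\|X_j\|_{\op}>\sqrt b+\sqrt d+z)\le e^{-z^2/2}$ handles step 1.

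For the converse, we may assume that step 1 passes. Put $\tau=\sigma/(3\sqrt d)$, $z=\sqrt{4b/243}$, and $u=\zeta v$ with $\zeta=z/(\tau\sqrt R)$. Since $\tau^2R\ge b/9$, we have $\zeta\le1$. For each of the $\kappa$ indices, $X_ju/(3\sqrt d)$ is within distance $\zeta\tau/2$ of $\zeta\tau e_1$. The gain of $u$ on that block is thus at least
\[
\tfrac12\zeta\tau\|Y_j\|-\tfrac98R\zeta^2\tau^2.
\]
By \eqref{eq:khin} and $\|Y_j\|\ge\|Y_j\|_1/\sqrt b$, its expectation is at least $z\sqrt{b/12}-\frac98z^2=b/54$.

Let $S$ be the union of these blocks. In case (i), compare with $u$ on $S$ and $0$ elsewhere, and let $\mathcal G$ be the learner's gain on $[T]$. In case (ii), let $\mathcal G$ be its gain on $S$. In both cases $\E\mathcal G\ge\kappa b/108$ and $\mathcal G\le T/2$. It follows that
\[
\Prb(\mathcal G\ge\kappa b/216)\ge\kappa b/(108T)\ge1/T.
\]
On this event, either $[T]$ or one of the blocks triggers the alarm.
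\end{proof}

The second lemma says that a few planted blocks, taken together, remain close to Gaussian.

\begin{lemma}[Joint likelihood ratio]\label{lem:lr}
Let $d$ be sufficiently large and $1\le j\le r$. The law of $j$ planted blocks with a common uniform $v$ has a density $L_j$ with respect to $P_0^{\otimes j}$, and $\E_{P_0^{\otimes j}}L_j^2\le25$.
\end{lemma}

\begin{proof}
Stack the $q=j(b-1)\le d/2$ rows orthogonal to $v$ into a matrix $W$. Its planted and Gaussian laws are both invariant under right rotations, so they agree conditionally on $WW^\top$. This Gram matrix is Wishart with $d-1$ and $d$ degrees of freedom, respectively. The density ratio is therefore proportional to $\det(WW^\top)^{-1/2}$.

Under the Gaussian law, the determinant is a product of independent $\chi^2_{d-i}$ variables for $0\le i<q$. We have $\E(\chi^2_\nu)^{-1}=1/(\nu-2)$ and, by Jensen's inequality, $\E(\chi_\nu^2)^{-1/2}\ge\nu^{-1/2}$. The second moment of the ratio is thus at most
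\[
\prod_{i=0}^{q-1}\frac{d-i}{d-i-2}=\frac{d(d-1)}{(d-q)(d-q-1)}\le6.
\]

Given $W$, the vector $v$ is uniform on the unit sphere of $\ker W$. Let $v'$ be a conditionally independent copy. The conditional density ratio of the $j$ first rows has second moment
\[
\E e^{j\sigma^2\ip v{v'}}\le\exp\Bigl(\frac{j^2\sigma^4}{2(d-q)}\Bigr)\le e,
\]
because $r\sigma^2\le\sqrt d$. Hence $\E L_j^2\le6e\le25$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:stat} and Theorem~\ref{thm:memory}}
For $n\le d$, let $R$ be the largest odd integer not exceeding $n$. An \emph{$n$-coordinate block} $B$ presents each of the features $e_1,\dots,e_n$ exactly $R$ times, with fair labels. Its length is at most $n^2$. Its vector $\xi(B)\in\{\pm1\}^n$ of majority labels is uniform. The point $\xi(B)/\sqrt{3R}$ lies in the unit ball. By \eqref{eq:khin}, its expected gain on $B$ is at least $n/3-n/6=n/6$.

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
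Use $m$ independent blocks with $n=\min\{d,\lfloor\sqrt{T/m}\rfloor\}$, and compare with $\xi(B)/\sqrt{3R}$ on each block $B$. By \eqref{eq:fair}, the expected regret is at least $mn/6$. Some realization of the labels attains this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Use $k$ consecutive groups, each containing $M=576sk^2$ blocks with $n=d$. Draw $\xi$ uniformly from $\{\pm1\}^d$. In each group, choose one position uniformly and condition its block on $\xi(B)=\xi$. The comparator equals $\xi/\sqrt{3R}$ on the chosen blocks and $0$ elsewhere. Its expected gain is at least $kd/6$.

Fix the learner's random string, and let $W_i$ be its state after group $i$. Let $\pi_i$ be the law of $(\xi,W_i)$. Let $\pi_i^0$ be the law obtained when no block is conditioned and $\xi$ is independent of the blocks. We claim that
\begin{equation}\label{eq:tv}
\operatorname{TV}(\pi_i,\pi_i^0)\le i\sqrt{s/M}\le1/24.
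\end{equation}
To see this, start group $i$ from $\pi_{i-1}^0$. An equivalent experiment draws independent unconditioned blocks $B_1,\dots,B_M$ and an independent uniform position $J$, and sets $\xi=\xi(B_J)$. The marginals of $(\xi,W_i)$ are then those of $\pi_i^0$. Their mutual information satisfies
\[
\mathsf I(\xi;W_i)\le\mathsf I(\xi;W_i\mid J)=\frac1M\sum_{j=1}^M\mathsf I(\xi(B_j);W_i)\le\frac sM,
\]
because the blocks are independent and $W_i$ has entropy at most $s$. By Pinsker's inequality, the resulting law is within $\sqrt{s/M}$ of $\pi_i^0$. Running a group cannot increase total variation, so induction proves \eqref{eq:tv}.

Let $\varphi_i(\xi,w)$ be the expected positive part of the learner's gain on group $i$, given $\xi$ and the initial state $w$. Averaging over a uniform $\xi$ makes the labels fair, so \eqref{eq:fair} gives $\E_{\pi_{i-1}^0}\varphi_i\le1$. For fixed $\xi$, the labels have density at most $2^d$ with respect to fair labels. Hence
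\[
0\le\varphi_i\le\int_0^\infty\min\{1,2^de^{-z}\}\,dz\le d+1.
\]
By \eqref{eq:tv}, the learner's expected gain per group is at most $1+(d+1)/24$. This is at most $d/12$ for $d\ge25$. Averaging over the random string and then fixing the instance proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\emph{Part (a).} Suppose that, for infinitely many pairs $(d,k)$ in the stated range, the learner has expected regret at most $kb/1296$ against all $(2k+1,2)$-comparators at horizon $T=d^5k^2$. We construct a test for $\sigma=0$.

Replace the first row of every block by a fresh standard Gaussian row. This preserves $\mathbb Q$. Then run $2T$ independent trials with parameters $\sigma=1$ and $\ell=d^3$, and raise an alarm if any trial does. The test takes polynomial time. By Lemma~\ref{lem:trial} and a union bound, its alarm probability under $\mathbb Q$ is $o(1)$.

Now suppose that the original input has a witness $v$. A fresh row $h$ satisfies $|\ip hv-1|\le0.4$ with probability above $1/6$. When this happens in a block satisfying \eqref{eq:witness}, the modified block obeys
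\[
\|X_jv-e_1\|^2\le0.16+1/16<1/4.
\]
With probability $1-o(1)$, there are at least $\kappa=\lceil k/12\rceil$ such blocks. Since $kb/1296\le\kappa b/108$, condition (i) of Lemma~\ref{lem:trial} holds. The alarm probability is therefore at least $1-e^{-2}-o(1)$, contradicting $\mathrm{SH}(0)$. The claim follows because $b=\Omega(d/\log d)$.

\medskip\noindent\emph{Part (b).} Put $d'=\min\{d,\lfloor\ell^{2/5}\rfloor\}$, and define $r,b,N$ and $\sigma=\sigma_{d'}$ from $(d',k)$. For large $d$ we have $d'\ge d^{1/(3A)}$, $\sigma\ge1$, and
\[
bR\le b^2d'/\sigma^2+b\le(d')^{5/2}/(4r)+d'\le\ell.
\]
Trials in dimension $d'$ can thus be run with block length $\ell$, using the learner's first $d'$ coordinates. Condition \eqref{eq:witness} implies $\|X_jv-\sigma e_1\|\le\sigma/2$.

Suppose that condition (ii) of Lemma~\ref{lem:trial} holds with $\kappa=k$ for infinitely many triples $(d,k,\ell)$. On an input with parameters $(d',k)$, run $2T$ trials for every pair $d,\ell\le(d')^{3A^2}$ that produces $d'$. There are polynomially many such pairs, so the false-alarm probability remains $o(1)$. As in part (a), this test succeeds infinitely often, contradicting $\mathrm{SH}(\sigma_d)$. Finally, $kb/108\ge ck\min\{d,\ell^{2/5}\}/\log d$.\qed

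\subsection{Proof of Proposition~\ref{prop:evidence}}
For (a), take the Hoeffding decomposition $F-\E_{\mathbb Q}F=\sum_{1\le|J|\le r}F_J$. The terms are orthogonal under $\mathbb Q$, and $F_J$ integrates to zero over any single block in $J$. Its planted expectation therefore vanishes unless all blocks in $J$ are planted. Lemma~\ref{lem:lr} and Cauchy--Schwarz give
\[
|\E_{\mathbb P_{\rm pl}}F-\E_{\mathbb Q}F|
\le5\sum_J\alpha^{|J|}\|F_J\|_{L^2(\mathbb Q)}
\le5\sqrt{\bigl((1+\alpha^2)^N-1\bigr)\operatorname{Var}_{\mathbb Q}F}.
\]
Now use $N\alpha^2=144/d^2$.

For (b), normalize $\phi$ to have mean zero and variance one under $P_0$. Let $\Delta(v)$ be its mean on a planted block given $v$, so that $\E_{P_v}\phi=\alpha\Delta(v)$. Then
\[
\E_v\Delta(v)^r=\E_{P_0^{\otimes r}}\Bigl[L_r\prod_{j=1}^r\phi(X_j)\Bigr]\le5.
\]
Since $r$ is even, Markov's inequality gives
\[
\Prb_v\bigl(\alpha|\Delta(v)|>N^{-1/2}\bigr)\le5(\alpha\sqrt N)^r=5(12/d)^r.
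\]
If $\phi$ has variance zero, the same identity shows that its centered version has $\Delta(v)=0$ almost surely.\qed

\end{document}
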